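# Quantized Mechanisms for Fresh Data Acquisition: Tight Loss Bounds for Any Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destination that buys status updates from sources with private sampling costs must balance its payments against the age of information (AoI). Zhang, Arafa, Wei, and Berry derived the optimal mechanism for this problem and a quantized version of it. With $I$ sources and $K$ levels, their bound on the quantization loss is of order $IL/K$, where $L$ is a Lipschitz constant of the virtual costs. We determine the best possible worst-case order. We assume finite rate limits and independent costs with continuous, strictly increasing distribution functions on bounded intervals. Loss is measured in units of the largest sampling cost times the largest rate limit. For AoI costs of degree at most $\alpha$, a class that contains $x^\alpha$, we construct deterministic dominant-strategy mechanisms with $K\ge2$ levels and loss $O(\min\{I/K,(1+\alpha)/K^2\})$. The implied constant is absolute, so the loss of the whole market is bounded independently of the number of sources and the shape of the priors. We prove a matching lower bound for all $I$, $K$, and $\alpha$, even against randomized Bayesian mechanisms. For general continuous, strictly increasing AoI costs, the worst-case loss is of order $I/K$, and it falls to $O(\sqrt I/K^2)$ under a fixed bound on the virtual costs.

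## I. Introduction

Real-time services such as traffic monitoring and mobile crowd-sensing depend on fresh data, and the *age of information* (AoI) [2] is the usual measure of freshness. The data often come from many small, self-interested sources, each of which privately knows what an update costs it.

Zhang, Arafa, Wei, and Berry [1] modeled this market. Building on Myerson [3], they found the mechanism that minimizes the destination's AoI cost plus its payments. Its payment rule integrates the solution of a nonlinear program over a continuum of reports, so they also proposed rounding reports to a uniform grid of step $\Delta_Q$. They proved [1, Proposition 1] that

$$\text{quantization loss}\ \le\ \sum_{i=1}^I L_i\,m_i\,\Delta_Q, \tag{1}$$

where $m_i$ is source $i$'s maximal update rate and $L_i$ is the Lipschitz constant of its virtual cost. This bound is of first order in the step and grows linearly with the number of sources. It can also be very large: $L_i=1+e^{30}$ in the truncated exponential example of [1]. Nonuniform quantization was left there as a future direction.

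**Question 1.** *How small can the loss be made with $K$ levels per source?*

### A. Challenges and Solution Approach

A loss of order $1/K^2$ is familiar for one buyer or one item [7], [9]. Here, however, rate limits may force the destination to use a constant fraction of all sources, and a source-by-source estimate then gives only $I/K^2$. Uniform quantization does lose this much (Example 1). In addition, virtual costs can be unbounded even when sampling costs are bounded.

**Question 2.** *Must the loss grow with the number of sources, or depend on the smoothness of the priors?*

For the power costs studied in [1], the answer to both parts is no. We write the destination's cost as an integral, over prices, of the shortfall of supply below demand. We then concentrate the levels near the price at which expected supply meets demand. In a larger market more sources lie near this price, but the range of prices that matters is narrower, and the two effects cancel.

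Let $\bar c$ be the largest possible sampling cost and $\bar m$ the largest rate limit. For independent priors as in Section III, the contributions are the following.

- *Loss Independent of Market Size.* If the AoI cost has degree at most $\alpha$ (Definition 1), then $K\ge2$ levels lose $O((1+\alpha)\bar c\bar m/K^2)$. One bit per source loses at most $4(1+\alpha)\bar c\bar m$. Neither bound needs regularity or a Lipschitz condition.
- *General AoI Costs.* Without the degree condition, we remove the factors $L_i$ from (1). If virtual costs are at most $\bar\phi$, we obtain $O(\bar\phi\bar m\sqrt I/K^2)$.
- *Matching Lower Bounds.* Each of these three rates is optimal in the worst case, up to an absolute constant.

Section II reviews related work, and Section III gives the model. Section IV reduces the design problem to a quantization problem. Sections V and VI contain the upper and lower bounds, Section VII compares them with [1], and Section VIII concludes. Proofs are in the appendices.

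## II. Related Work

**Age-of-Information:** Pricing of fresh data is studied in [4], and time-varying private information in [5]. The closest work is [1], from which we take the model and the optimal allocation rule. We know of no later improvement of (1).

**Mechanisms with Few Messages:** Losses of order $1/K^2$ were established by Wilson [6] for priority service and by Blumrosen, Nisan, and Segal [7] for single-item auctions. Blumrosen and Feldman [8] treat multilinear objectives, and Bergemann, Yeh, and Zhang [9] treat nonlinear pricing. Ge and Berry [10] quantize VCG mechanisms. The exponent $2$, and the device of making cells small in two senses at once, come from this literature. Our contribution is the dependence of the *total* loss on market size and on the nonlinear cost, uniformly over priors and rate limits.

**Posted Prices in Large Markets:** Choosing thresholds that clear the market in expectation is the ex ante relaxation used by Yan [11] and Alaei [12]. It loses a fraction $O(1/\sqrt n)$ of the optimum when a fixed stock of $n$ units is sold. Recent work on fixed stocks also limits the number of distinct prices [14], [15]. Estimating the loss of a fixed price by a variance times a curvature goes back to Weitzman [13]. Our one-bit bound combines these two ideas with a separate treatment of large shortfalls.

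## III. System Model and Problem Formulation

### A. System Model

One destination faces $I$ sources. Source $i$ has a private cost per update $c_i\in[\underline c_i,\bar c_i]\subset[0,\infty)$. The costs are independent. Each distribution function $\Gamma_i$ is known, continuous, and strictly increasing on $[\underline c_i,\bar c_i]$. Source $i$ can update at rate at most $m_i\in(0,\infty)$, written $f_{i,\max}$ in [1]. Put

$$\bar c=\max_i\bar c_i,\qquad \bar m=\max_i m_i,\qquad M=\sum_i m_i .$$

The AoI cost $g:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, and $G(x)=\int_0^xg$.

We work in the rate formulation to which [1, Lemma 1] reduces the problem. Updates are equally spaced, and an outcome consists of update rates $f_i\in[0,m_i]$ and payment rates $h_i$. Source $i$'s payoff is $h_i-c_if_i$. The destination's overall cost is

$$J=\mathbb E\Big[H\Big(\sum_if_i\Big)+\sum_ih_i\Big],\qquad H(y)=yG(1/y),\quad H(0)=\lim_{x\to\infty}g(x). \tag{2}$$

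The marginal AoI cost reduction at interarrival time $x$ is $\psi(x)=xg(x)-G(x)$. It is continuous and strictly increasing, with $\psi(0)=0$.

**Definition 1 (Degree).** The AoI cost has *degree at most $\alpha>0$* if $\psi(x)/x^{1+\alpha}$ is non-increasing. We then write $\kappa=1+\alpha$.

Positive combinations of powers $x^\beta$ with $0<\beta\le\alpha$ have degree at most $\alpha$. Every concave $g$ has degree at most $1$. Indeed, $\psi(x)/x^2=\int_0^1\frac{g(x)-g(vx)}{x}\,dv$, and chord slopes of a concave function decrease.

### B. Quantized Mechanisms

A mechanism is evaluated at a Bayesian equilibrium in which every type has a nonnegative expected payoff. Let $J^*$ be the infimum of (2) over all such mechanisms and equilibria.

**Definition 2 ($K$-Level Mechanism).** The sources simultaneously send one of at most $K$ messages each. The mechanism may randomize, publicly or privately, and the sources may use mixed strategies.

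**Definition 3 (Threshold Mechanism).** Source $i$ has thresholds $\underline c_i=\tau_{i,0}<\dots<\tau_{i,K_i}=\bar c_i$ and reports the index $k_i$ of the interval containing $c_i$. The rate $f_i(\mathbf k)$ is deterministic and non-increasing in $k_i$. With $f_i(K_i+1,\cdot)=0$, the payment is

$$h_i(\mathbf k)=\sum_{l=k_i}^{K_i}\tau_{i,l}\,\big[f_i(l,\mathbf k_{-i})-f_i(l+1,\mathbf k_{-i})\big]. \tag{3}$$

The payoff from sending $k_i$ is the sum in (3) with $\tau_{i,l}-c_i$ in place of $\tau_{i,l}$. A truthful report keeps exactly the terms with $\tau_{i,l}\ge c_i$. It is therefore a dominant strategy, and its payoff is never negative.

Let $J_K$ be the infimum of (2) over threshold mechanisms with all $K_i\le K$. Our upper bounds concern $J_K-J^*$. Our lower bounds apply to all $K$-level mechanisms.

### C. Uniform Quantization

The growth of (1) with $I$ is not an artifact of its proof.

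**Example 1.** Let the costs be uniform on $[0,1]$, with $m_i=1$ and $g(x)=I^2x/2$. Fix an odd $K$. As $I\to\infty$, the quantized mechanism of [1] with $\Delta_Q=1/K$ loses $(1+o(1))\,I/(4K^2)$. In contrast, $J_2-J^*\le8$ for every $I$.

Both claims are verified in Section VII.

## IV. Problem Reformulation

### A. Demand and Supply

The destination's *demand* at price $t$ is $D(t)=1/\psi^{-1}(t)$, with $D(0)=\infty$ and $D(t)=0$ for $t\ge\sup\psi$. It is continuous and non-increasing on $(0,\infty)$, and it tends to $0$. If $g$ has degree at most $\alpha$, then

$$t\,D(t)^{\kappa}\ \text{ is non-increasing on }(0,\infty). \tag{4}$$

For $\boldsymbol\theta\in[0,\infty)^I$, define the *supply* $S(t)=\sum_im_i\mathbf 1\{\theta_i\le t\}$ and

$$V(\boldsymbol\theta)=\min_{0\le f_i\le m_i}\Big\{H\Big(\sum_if_i\Big)+\sum_i\theta_if_i\Big\}. \tag{5}$$

Write $j\prec i$ if $(\theta_j,j)$ precedes $(\theta_i,i)$ lexicographically. Let $[\,\cdot\,]_0^m$ denote projection onto $[0,m]$.

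**Lemma 1.** *The minimum in (5) is attained by*

$$f_i^*(\boldsymbol\theta)=\Big[D(\theta_i)-\sum_{j\prec i}m_j\Big]_0^{m_i}, \tag{6}$$

*which is non-increasing in $\theta_i$. Moreover,*

$$V(\boldsymbol\theta)=g(0)+\int_0^\infty\big(D(t)-S(t)\big)^+dt. \tag{7}$$

The proof is in Appendix A. Rule (6) is the allocation of [1, Theorem 4]. Formula (7) lets us split the loss among price ranges.

### B. Virtual Costs

Following [3], let $R_i(q)=q\,\Gamma_i^{-1}(q)$, let $\tilde R_i$ be its greatest convex minorant on $[0,1]$, and let $\varphi_i$ be the right derivative of $\tilde R_i$. From now on $\theta_i=\varphi_i(q_i)$, with $q_i=\Gamma_i(c_i)$, denotes the *ironed virtual cost*. For a regular prior with density $\gamma_i$, it equals $c_i+\Gamma_i(c_i)/\gamma_i(c_i)$. In general the $\theta_i$ are independent, with $\theta_i\ge\underline c_i$ and $\mathbb E\theta_i=\bar c_i$.

A *$K$-quantizer* partitions the range of each $q_i$ into at most $K$ intervals, called cells. Let $\hat\theta_i$ be the conditional mean of $\theta_i$ given its cell.

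**Lemma 2.** *(a) Every mechanism satisfies $J\ge\mathbb E[H(\sum_if_i)+\sum_i\theta_if_i]\ge\mathbb EV(\boldsymbol\theta)$.*

*(b) Every $K$-quantizer satisfies $J_K\le\mathbb EV(\hat{\boldsymbol\theta})$.*

The proof is in Appendix B. Consequently,

$$J_K-J^*\le\mathcal L:=\mathbb EV(\hat{\boldsymbol\theta})-\mathbb EV(\boldsymbol\theta). \tag{8}$$

Appendix C shows that $\mathcal L$ can be made arbitrarily small by increasing $K$. Hence $J^*=\mathbb EV(\boldsymbol\theta)$.

## V. Nonuniform Quantized Mechanism

### A. Mechanism Description

Suppose that the $\theta_i$ are atomless, which an arbitrarily small perturbation ensures. Let $\mu(t)=\mathbb ES(t)$, and choose a *clearing price* $z>0$ with

$$\mu(z)=D(z)=:d. \tag{9}$$

With two levels, each source reports whether $\theta_i\le z$. With more levels, we divide the price axis into blocks according to the imbalance $|\mu(t)-D(t)|$. The number of cells per block decreases geometrically away from $z$. A second family of blocks covers very high prices. In all cases the destination applies (6) to the cell means and pays (3). Thresholds that fall inside an ironed interval are moved to its ends.

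Once $D$ is tabulated at the cell means, one sort and one binary search per term evaluate (3) and (6). All rates and payments thus take $O(IK\log(2I))$ operations.

### B. Properties of the Mechanism

The following is the main result.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold in every market of Section III, for every $K\ge2$.*

*(i) For every AoI cost,*
$$J_K-J^*\le\frac1K\sum_im_i(\bar c_i-\underline c_i).$$

*(ii) For every AoI cost, if $\theta_i\le\bar\phi$ for all $i$, then*
$$J_K-J^*\le C\,\frac{\bar\phi\sqrt{\bar mM}}{K^2}\le C\,\frac{\bar\phi\,\bar m\sqrt I}{K^2}.$$

*(iii) If the AoI cost has degree at most $\alpha$, then*
$$J_K-J^*\le C\,\frac{(1+\alpha)\,\bar c\,\bar m}{K^2}.$$

Part (i) is proved in Appendix C, using a simpler quantizer. Parts (ii) and (iii) are proved in Appendix E. The constant from that proof is large and we have not optimized it. For one bit, Appendix D gives a small constant.

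**Proposition 1.** *If the AoI cost has degree at most $\alpha$, then $J_2-J^*\le4(1+\alpha)\,\bar c\,\bar m$.*

To see why $I$ disappears from (iii), take $\bar c=m_i=1$ and $d\le I/2$. Supply fluctuates by about $\sqrt d$, so only about $\sqrt d$ sources are in doubt. By (4), such a fluctuation moves the price by $O(\kappa/\sqrt d)$. Placing the levels in this window costs $O(\kappa/(\sqrt dK^2))$ per doubtful source, which is $O(\kappa/K^2)$ in total.

## VI. Lower Bounds

**Theorem 2.** *Let $K\ge1$. The markets below have $m_i=1$ and identical regular priors.*

*(a) For every $I\ge1$ and $\alpha>0$, there is a market with costs in $[0,1]$ and $g(x)$ proportional to $x^\alpha$ in which every $K$-level mechanism satisfies*
$$J-J^*\ge\frac1{4200}\min\Big\{\frac IK,\frac{1+\alpha}{K^2}\Big\}.$$

*(b) For every even $I$, there is a market with $\theta_i\le\bar\phi=3$ in which every $K$-level mechanism satisfies*
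$$J-J^*\ge\frac{\bar\phi\sqrt I}{900K^2}.$$

The proof is in Appendix F. In (a), each source occasionally has a very high virtual cost, spread over a range in which its optimal rate keeps changing. In (b), demand is almost rigid and about $\sqrt I$ sources compete at the margin. Theorem 1(i), Theorem 1(iii), and Theorem 2(a) together give the following.

**Corollary 1.** *For $I\ge1$, $K\ge2$, and $\alpha>0$, the supremum of $(J_K-J^*)/(\bar c\bar m)$ over markets with $I$ sources and degree at most $\alpha$ is*
$$\Theta\Big(\min\Big\{\frac IK,\frac{1+\alpha}{K^2}\Big\}\Big),$$
*with absolute implied constants. Without the degree restriction, the supremum is $\Theta(I/K)$.*

## VII. Performance Comparison

### A. Guarantees

Let all costs have support $[0,1]$, with $m_i=1$ and $\Delta_Q=1/K$. An $L$-Lipschitz virtual cost starts at $0$ and ends at a value of at least $1$. Hence $L\ge1$, and we may take $\bar\phi=L$.

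| AoI cost | Virtual costs | Bound (1) from [1] | Theorem 1 |
|---|---|---|---|
| general | general | none | $I/K$ |
| general | $L$-Lipschitz | $IL/K$ | $\min\{I/K,\ CL\sqrt I/K^2\}$ |
| degree $\le\alpha$ | general | $IL/K$ if $L$-Lipschitz | $\min\{I/K,\ C(1+\alpha)/K^2\}$ |

To guarantee a loss $\varepsilon\le1$, bound (1) requires $IL/\varepsilon$ levels per source. For degree at most $\alpha$, Theorem 1 requires only $O(\sqrt{(1+\alpha)/\varepsilon})$.

### B. Uniform Distribution

In Example 1, $\theta_i=2c_i$ and $D(t)=I/(2\sqrt t)$. The mechanism of [1] evaluates the optimal allocation at cell midpoints, so its cost is $\mathbb EV(\hat{\boldsymbol\theta})$ for the uniform quantizer.

Let $F$ and $\hat F$ be the distribution functions of $\theta_i$ and $\hat\theta_i$. For odd $K$, both lie below $D(t)/I$ when $t<1$ and above it when $t>1$. By (7), the law of large numbers, and dominated convergence, the loss divided by $I$ tends to $\int_0^1(F-\hat F)=1/(4K^2)$. The bound $J_2-J^*\le8$ is Proposition 1 with $\alpha=1$.

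## VIII. Conclusions

We have determined, up to absolute constants, the worst-case quantization loss in fresh data acquisition with independent costs. For AoI costs of bounded degree and fixed $\bar c\bar m$, it is of order $1/K^2$ however many sources are active. The sharp constants remain open. Our proofs rely on independence and on known priors, and relaxing either is a natural next step.

## Appendix A: Proof of Lemma 1

Since $H'(y)=-\psi(1/y)$ and $H(\infty)=g(0)$, Fubini's theorem gives $H(y)=g(0)+\int_0^\infty(D(t)-y)^+dt$. With $y=\sum_if_i$, the objective in (5) is therefore

$$g(0)+\int_0^\infty\Big[(D(t)-y)^++\sum_{i:\theta_i>t}f_i\Big]dt .$$

The integrand is at least $(D(t)-\sum_{\theta_i\le t}f_i)^+\ge(D(t)-S(t))^+$.

We check that equality holds under (6). Every source preceding one with a positive rate is saturated. If the last source $i$ with a positive rate has $\theta_i>t$, then $y\le D(\theta_i)\le D(t)$, and the integrand equals $D(t)-S(t)$.

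Otherwise the sum over $\theta_i>t$ vanishes. Then either $y=S(t)$, or the first unsaturated source $j$ has $\theta_j\le t$. In the latter case $y\ge D(\theta_j)\ge D(t)$, and the integrand is zero.

Monotonicity is immediate from (6). ∎

## Appendix B: Proof of Lemma 2

*(a)* Let $X(c)$ be source $i$'s expected equilibrium rate when its cost is $c$. By the envelope argument of [3], $X$ is non-increasing, and the expected payment to type $c$ is at least $cX(c)+\int_c^{\bar c_i}X$.

Outside a countable set, $X(c)=\lambda([c,\bar c_i])$ for a finite measure $\lambda$. The payment bound then equals $\int_{[c,\bar c_i]}\tau\,d\lambda(\tau)$. Taking expectations,

$$\mathbb Eh_i\ge\int R_i(\Gamma_i(\tau))\,d\lambda\ge\int\tilde R_i(\Gamma_i(\tau))\,d\lambda=\mathbb E[\theta_if_i].$$

*(b)* Let $\mathbf f(\mathbf k)$ be rule (6) evaluated at the means of the cells $\mathbf k$, and keep this table fixed. When each source reports its cell,

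$$\tilde J:=\mathbb E\Big[H\Big(\sum_if_i\Big)+\sum_i\theta_if_i\Big]=\mathbb EV(\hat{\boldsymbol\theta}).$$

Suppose that a cut point of source $i$ lies in a component $U$ of the open set $\{\tilde R_i<R_i\}$. On $U$, $\varphi_i$ is constant. So the conditional contribution to $\tilde J$ of sending a given message is the same for all $q_i\in U$. Assign all of $U$ to the best message currently used on $U$.

This keeps reports monotone and does not increase $\tilde J$. It creates cut points only at the ends of $U$. After finitely many steps, $R_i=\tilde R_i$ at every cut point $q_{i,l}$ of every source.

Delete messages used with probability zero, set $\tau_{i,l}=\Gamma_i^{-1}(q_{i,l})$, and pay (3). Given $\mathbf k_{-i}$, the expected payment is

$$\sum_lR_i(q_{i,l})\big[f_i(l,\mathbf k_{-i})-f_i(l+1,\mathbf k_{-i})\big].$$

Since $R_i(q_{i,l})=\int_0^{q_{i,l}}\varphi_i$, this equals $\mathbb E[\theta_if_i\mid\mathbf k_{-i}]$. Thus $J=\tilde J\le\mathbb EV(\hat{\boldsymbol\theta})$. ∎

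## Appendix C: Preliminaries and Proof of Theorem 1(i)

By (8), it suffices to bound $\mathcal L$. Replacing each $\varphi_i(q)$ by $\varphi_i(q)+\epsilon q$ changes $\mathcal L$ by at most $\epsilon M$ for every quantizer, because $|V(\boldsymbol\theta)-V(\boldsymbol\theta')|\le\sum_im_i|\theta_i-\theta_i'|$. It raises $\mathbb E\theta_i$ and $\bar\phi$ by at most $\epsilon$. Letting $\epsilon\to0$ at the end, we may assume that the $\theta_i$ are atomless, and we describe cells as intervals of values of $\theta_i$.

A hat marks a quantity computed from $\hat{\boldsymbol\theta}$, and $S_{-i}$ is the supply without source $i$. Define

$$F_i(t)=\Pr(\theta_i\le t),\qquad \rho_i(t)=\mathbb E\big[D(t)-S_{-i}(t)\big]_0^{m_i},$$
$$\delta(t)=\mathbb E(D(t)-\hat S(t))^+-\mathbb E(D(t)-S(t))^+ .$$

Then $\rho_i$ is non-increasing, and $\mathcal L=\int_0^\infty\delta$ by (7). Using $\mathbf f^*(\boldsymbol\theta)$ as a feasible point for $V(\hat{\boldsymbol\theta})$ gives

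$$\mathcal L\le\sum_i\mathbb E\big[(\hat\theta_i-\theta_i)\rho_i(\theta_i)\big]. \tag{10}$$

On a cell $Q=\{p<\theta_i\le p'\}$,

$$\mathbb E\big[(\hat\theta_i-\theta_i)\rho_i(\theta_i);Q\big]\le\big(\rho_i(p)-\rho_i(p')\big)\,\mathbb E[\theta_i-p;Q]. \tag{11}$$

To see this, subtract the constant $\rho_i(p')$ from $\rho_i(\theta_i)$, which leaves the left side unchanged. Then bound $\hat\theta_i-\theta_i$ by $\hat\theta_i-p\ge0$.

*Proof of part (i).* Cut $(\underline c_i,\infty)$ into $K$ cells, each with $\mathbb E[\theta_i-\underline c_i;Q]=(\bar c_i-\underline c_i)/K$. The decrements of $\rho_i$ sum to at most $m_i$. Now (10) and (11) give the claim. ∎

For the remaining upper bounds, rescale rates so that $\bar m=1$. Rescale prices so that $\bar c=1$, except in part (ii), where we make $\bar\phi=1$. This divides $\mathcal L$ by the product of the two units and preserves (4). Now $m_i\le1\le M$ and $\mathbb E\theta_i\le1$. Markov's inequality gives

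$$t\,(M-\mu(t))\le M. \tag{12}$$

By independence and the Cauchy–Schwarz inequality,

$$\operatorname{Var}S(t)\le\sum_im_iF_i(t)(1-F_i(t)),\qquad \sum_im_iF_i(z)(1-F_i(z))\le\frac{d(M-d)}M. \tag{13}$$

Finally, let $a$ be a cut point of every source. Then $\hat S(a)=S(a)$ and $\mathbb E(a-\hat\theta_i)^+=\mathbb E(a-\theta_i)^+$, so $\int_0^a(\hat\mu-\mu)=0$. The identity $(D-S)^+=D-S+(S-D)^+$ yields

$$\int_0^a\delta\le\int_0^a\mathbb E(\hat S(t)-D(t))^+dt. \tag{14}$$

## Appendix D: Proof of Proposition 1

Cut only at $z$, and put $X=S(z)-d$. Here and in Appendix E, let

$$Y(t)=\begin{cases}S(t)-D(t),&t<z,\\ D(t)-S(t),&t\ge z.\end{cases}$$

By (14), $\mathcal L\le\int_0^\infty\mathbb E\hat Y(t)^+dt$. Monotonicity of supply gives $\hat Y(t)\le|X|-|D(t)-d|$. If $d\in\{0,M\}$, then $X=0$ and there is no loss. So assume $0<d<M$. By (12) and (13), $z\,\mathbb EX^2\le d$.

*Prices up to $2z$.* For $t\le z$, (4) gives $D(t)\ge d(z/t)^{1/\kappa}\ge d\big(1+\frac{z-t}{\kappa z}\big)$. For $t\ge z$, it gives $D(t)\le d(z/t)^{1/\kappa}\le d\big(1-\frac{t-z}{\kappa t}\big)$. Hence $|D(t)-d|\ge d|t-z|/(2\kappa z)$ on $(0,2z]$.

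The sign of $X$ allows $\hat Y$ to be positive on only one side of $z$. Therefore

$$\int_0^{2z}\mathbb E\hat Y^+dt\le\frac{\kappa z\,\mathbb EX^2}{d}\le\kappa .$$

*Prices above $2z$.* Here $D(t)\le d':=d\big(1-\frac1{2\kappa}\big)$. Let $\chi(y)=(d'-y)^+/(M-y)$ with $\chi(M)=0$. This function is non-increasing on $[0,M]$, and

$$\hat Y(t)^+\le(M-\hat S(t))\,\chi(\hat S(t))\le\sum_im_i\mathbf 1\{\hat\theta_i>t\}\,\chi(S_{-i}(z)).$$

By independence and $\mathbb E\hat\theta_i\le1$,

$$\int_{2z}^\infty\mathbb E\hat Y^+dt\le\sum_im_i\,\mathbb E\chi(S_{-i}(z)).$$

If $d\le3\kappa$, the right side is at most $M\chi(0)\le3\kappa$. If $d>3\kappa$, then

$$(d'-S_{-i}(z))^+\le\Big(|X|+1-\frac d{2\kappa}\Big)^+\le\Big(|X|-\frac d{6\kappa}\Big)^+\le\frac{3\kappa X^2}{2d}.$$

Wherever $\chi$ is positive, its denominator is at least $M-d$. By (13), the right side is then at most $3\kappa/2$. In both cases $\mathcal L\le4\kappa$. ∎

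## Appendix E: Proof of Theorem 1(ii) and (iii)

In this appendix $C$ denotes absolute constants, and $\ell(t)=\ln(1+t)$.

In part (ii), $\delta(t)=0$ for $t\ge1$. If moreover $z\ge1$, then $D\ge M$ on $(0,1]$, and (14) with $a=1$ shows that there is no loss. So in part (ii) we assume $z<1$.

### A. The Loss in One Block

**Lemma 3.** *Let $0<a<b<\infty$, and let $k\ge1$ be an integer. The block $(a,b]$ can be cut into at most $2k$ cells per source so that, whatever the cells outside it, $\int_a^b\delta\le\beta(a,b)/k^2$, where*

$$\beta(a,b)=\big(\ell(b)-\ell(a)\big)\sum_i\big(\rho_i(a)-\rho_i(b)\big)\,\mathbb E[1+\theta_i;\,a<\theta_i\le b].$$

*Proof.* Let $\boldsymbol\xi$ and $\hat{\boldsymbol\xi}$ be the projections of $\boldsymbol\theta$ and $\hat{\boldsymbol\theta}$ onto $[a,b]^I$. By (7),

$$\int_a^b\delta=\mathbb E\big[V(\hat{\boldsymbol\xi})-V(\boldsymbol\xi)\big]\le\sum_i\mathbb E\big[(\hat\xi_i-\xi_i)f_i^*(\boldsymbol\xi)\big].$$

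The $i$th term vanishes unless $\theta_i\in(a,b]$. In that case $f_i^*(\boldsymbol\xi)=f_i^*(\boldsymbol\theta)$ almost surely. Thus $\int_a^b\delta$ is at most the sum of (11) over the cells in the block.

For each source, use $k-1$ cuts that divide $\ell(b)-\ell(a)$ equally and $k-1$ cuts that divide $\mathbb E[1+\theta_i;a<\theta_i\le b]$ equally. On a cell with left end $p$, we have $\theta_i-p\le(1+\theta_i)(\ell(\theta_i)-\ell(p))$. Hence

$$\mathbb E[\theta_i-p;Q]\le k^{-2}\big(\ell(b)-\ell(a)\big)\,\mathbb E[1+\theta_i;a<\theta_i\le b].$$

The decrements of $\rho_i$ in (11) telescope. ∎

### B. Estimates on Supply

Define

$$r=\max\{1,M-d\},\qquad w=M/r,\qquad s=\sqrt{1+d/w}.$$

Then $1\le w\le1+d$, so $ws^2\le1+2d$. Also define

$$\nu(t)=|\mu(t)-D(t)|=|\mu(t)-d|+|D(t)-d|,\qquad u(t)=\nu(t)/s .$$

Lemmas 4–6 allow atoms. They use only independence, $\mu(z)=d$, and $\mathbb E\theta_i\le1$ (or $\theta_i\le1$ in part (ii)). *They therefore hold for $\hat{\boldsymbol\theta}$ too, with the same constants, whenever $z$ is a cut point of every source.*

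**Lemma 4.** *For all $t>0$,*
$$\Pr(Y(t)>-1)\le3e^{-u(t)/4},\qquad \mathbb EY(t)^+\le s\,e^{-u(t)/4}.$$
*Moreover, $\rho_i(t)\le3m_ie^{-u(t)/4}$ for $t\ge z$, and $m_i-\rho_i(t)\le3m_ie^{-u(t)/4}$ for $t\le z$.*

*Proof.* The map $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$. So (13) gives $\operatorname{Var}S(t)\le d/w+|\mu(t)-d|\le s^2+\nu$.

Take $\lambda=1/(2s)\le1/2$. Since $\mathbb EY=-\nu$ and $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{\lambda Y}\le\exp\big(-\lambda\nu+\lambda^2(s^2+\nu)\big)\le e^{1/4-u/4}.$$

Markov's inequality and $y^+\le e^{\lambda y-1}/\lambda$ give the first two bounds.

For $t\ge z$, the event $S_{-i}<D$ implies $Y>-1$. For $t<z$, so does the event $D-S_{-i}<m_i$. These give the last two bounds, the second of which is trivial at $t=z$. ∎

We now fix a central price range $(0,T]$ and three parameters.

| | $T$ | $\Lambda$ | $\Omega$ | $B$ |
|---|---|---|---|---|
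| part (ii) | $1$ | $1$ | $2s$ | $s$ |
| part (iii) | $\min\{t\ge2:D(t)\le M/4\}$ | $10\kappa s/(1+d)$ | $7ws$ | $\kappa$ |

In both cases $\Lambda\Omega\le140B$. In part (iii), (12) gives $\mu(T)\ge M/2>D(T)$, so $z<T$ in both cases.

**Lemma 5.** *Let $0<t\le T$, and let $P$ be whichever of $(t,z]$ and $(z,t]$ lies between $t$ and $z$. With $u=u(t)$,*

$$|\ell(t)-\ell(z)|\le\Lambda(1+u), \tag{15}$$
$$\sum_im_i\,\mathbb E[1+\theta_i;\theta_i\in P]\le\Omega(1+u), \tag{16}$$
$$(1+t)\,\mathbb EY(t)^+\le\Omega(1+u)e^{-u/4}. \tag{17}$$

*Proof.* In part (ii) these follow from $t,z\le1$, from $|\mu(t)-d|\le su$, and from Lemma 4. Consider part (iii). Write $\nu=\nu(t)$, and note that $1+\nu\le s(1+u)$.

*Proof of (15).* Let $t_1<t_2$ be the ends of $P\cap(0,2]$, if this set is nonempty. If $d>0$, then $D(t_1)\ge d$, and (4) with Bernoulli's inequality gives

$$t_2-t_1\le2\Big(1-\frac{t_1}{t_2}\Big)\le2\kappa\Big(1-\frac{D(t_2)}{D(t_1)}\Big)\le\frac{2\kappa\nu}{d}.$$

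In all cases $t_2-t_1\le2\kappa$. So this part of $P$ has $\ell$-length at most $2\kappa(1+\nu)/(1+d)$.

Next let $t_1<t_2$ be the ends of $P\cap(2,T]$, if this set is nonempty. There $D\ge M/4\ge(1+d)/8$, so

$$\ell(t_2)-\ell(t_1)\le\ln\frac{t_2}{t_1}\le\kappa\ln\frac{D(t_1)}{D(t_2)}\le\frac{8\kappa\nu}{1+d}.$$

Adding the two parts proves (15).

*Proof of (16) and (17) when $r>2(1+\nu)$.* Here $r=M-d$. Every $y$ between $t$ and $z$, inclusive, has $M-\mu(y)\ge r/2$, so $y\le2w$ by (12). The left side of (16) is thus at most $3w\nu$. By Lemma 4, the left side of (17) is at most $3ws\,e^{-u/4}$.

*Proof of (16) and (17) when $r\le2(1+\nu)$.* Here $M=wr\le2ws(1+u)$. The left side of (16) is at most $\nu+M$, which proves (16).

For (17), note that if $D(t)\le M$, the sources with $\theta_i>t$ have total capacity at least $D(t)-S(t)$. Hence $(D-S)^+\le\sum_i\mathbf 1\{\theta_i>t\}[D-S_{-i}]_0^{m_i}$, and so

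$$\mathbb E(D(t)-S(t))^+\le\sum_i(1-F_i(t))\,\rho_i(t)\qquad\text{whenever }D(t)\le M. \tag{18}$$

For $t\ge z$, (18) and Lemma 4 give $\mathbb EY^+\le3(M-\mu(t))e^{-u/4}$. The same bound holds for $t<z$, because then $Y\le M-d\le M-\mu(t)$. By (12),

$$t\,\mathbb EY^+\le3Me^{-u/4}\le6ws(1+u)e^{-u/4}.$$

Adding $\mathbb EY^+\le se^{-u/4}$ proves (17). ∎

**Lemma 6.** *In part (iii), let $T_j=Te^{j\kappa}$ for $j\ge0$. Then $\sum_i\rho_i(T_j)\le Ce^{-j}$.*

*Proof.* Put $t=T_j$. By (4), $D(t)\le Me^{-j}/4$. We may assume $D(t)>0$. Set

$$\eta=\min\{1,D(t)\},\qquad v_i=\min\{1,m_i/\eta\},\qquad A=\sum_iv_i\ge M,\qquad N=\sum_iv_i\mathbf 1\{\theta_i\le t\}.$$

Then $\rho_i(t)\le\eta v_i\Pr(S_{-i}(t)<D(t))$. The event $S_{-i}(t)<D(t)$ implies $N<1+D(t)/\eta\le2+A/4$.

Since $t\ge2$, each $F_i(t)$ is at least $1/2$. Therefore $\mathbb Ee^{-N}\le e^{-(1-1/e)A/2}\le e^{-5A/16}$. By Markov's inequality,

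$$\sum_i\rho_i(t)\le\eta Ae^{2-A/16}\le C\eta/A\le CD(t)/M\le Ce^{-j}.\qquad∎$$

### C. The Quantizer

First let $K\ge400$. Put $k=\lfloor K/200\rfloor$ and $n=\lceil10\ln k\rceil$.

The function $u$ is continuous and monotone on each side of $z$, and $u(0+)=\infty$. Let $a_0=b_0=z$. For $j\ge1$, choose $a_j<z$ with $u(a_j)=j$, and let

$$b_j=\min\big\{T,\ \inf\{t\ge z:u(t)\ge j\}\big\}.$$

For $0\le j<n$, the *blocks of index $j$* are $(a_{j+1},a_j]$, $(b_j,b_{j+1}]$, and, in part (iii) only, $(T_j,T_{j+1}]$. Cut each nonempty block by Lemma 3 with parameter $\lceil ke^{-j/20}\rceil$. The remaining intervals are $(0,a_n]$, $(b_n,T]$, and, in part (iii), $(T_n,\infty)$. Each of them is a single cell. The number of cells per source is at most

$$3+6(21k+n)\le200k\le K.$$

*Blocks.* On a nonempty block of one of the first two kinds, $j\le u\le j+1$. By Lemma 4, $\rho_i$ drops across it by at most $3m_ie^{-j/4}$. With (15) and (16), this gives

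$$\beta\le3\Lambda\Omega(j+2)^2e^{-j/4}\le CBe^{-j/5}.$$

A block of the third kind has $\ell$-length at most $\kappa$, and $\mathbb E[1+\theta_i]\le2$. So Lemma 6 gives $\beta\le C\kappa e^{-j}$. By Lemma 3, all blocks together contribute at most

$$\sum_{j\ge0}\frac{CBe^{-j/5}}{k^2e^{-j/10}}\le\frac{CB}{k^2}.$$

*The cells $(0,a_n]$ and $(b_n,T]$.* The functions $\hat\mu$ and $\mu$ agree at $z$, $a_n$, and $b_n$. By monotonicity, $\hat u\ge n$ on both cells.

Apply Lemma 5 to $\hat{\boldsymbol\theta}$. By (15), the set $\{t\le T:j\le\hat u(t)<j+1\}$ has $\ell$-length at most $2\Lambda(j+2)$. Using (14), (17), and $dt=(1+t)\,d\ell$, the two cells contribute at most

$$\int_{\{t\le T:\ \hat u\ge n\}}\mathbb E\hat Y^+dt\le\sum_{j\ge n}2\Lambda\Omega(j+2)^2e^{-j/4}\le CBe^{-n/5}. \tag{19}$$

*The cell $(T_n,\infty)$.* Apply (18) and Lemma 6 to $\hat{\boldsymbol\theta}$:

$$\int_{T_n}^\infty\delta\le\sum_i\hat\rho_i(T_n)\,\mathbb E\hat\theta_i\le Ce^{-n}. \tag{20}$$

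Since $e^{-n/5}\le k^{-2}$ and $B\ge1$, we obtain $\mathcal L\le CB/K^2$.

If $2\le K<400$, cut only at $z$. With $n=0$, the bounds (19) and (20) need no other cut point. They give $\mathcal L\le CB$, which is the same bound after enlarging $C$.

Finally, $B=\kappa$ in part (iii) and $B=s\le\sqrt{2M}$ in part (ii). Restoring the units proves both parts. ∎

## Appendix F: Proof of Theorem 2

We specify a prior through the law of $\theta_i$. Suppose that its quantile function $\varphi$ is bounded and strictly increasing, with $\varphi(0)=0$. Then $\Gamma^{-1}(q)=q^{-1}\int_0^q\varphi$ is continuous and strictly increasing. It defines a prior on $[0,\mathbb E\theta_i]$ with convex $R$, that is, a regular prior, and its virtual cost has the prescribed law.

### A. Part (a)

Let $\kappa=1+\alpha$, $b=\kappa/I$, and $t_0=2I$. Choose the coefficient of $g$ so that $\psi(x)=t_0(Ix)^\kappa$, which gives $D(t)=I(t_0/t)^{1/\kappa}$.

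Call $[t_0,t_0e^b]$ the *high range*. On it, $I\ge D\ge Ie^{-1/I}\ge\max\{I-1,I/e\}$, and hence

$$|D'(t)|=\frac{D(t)}{\kappa t}\ge\frac1{e\,b\,t}. \tag{21}$$

Give $\theta_i$ the density $1/(2bt^2)$ on the high range. This part has mass $p\le1/(4I)$ and contributes $1/2$ to the mean. Spread the remaining mass uniformly on $[0,1/(1-p)]$. Then $\mathbb E\theta_i=1$, so the costs lie in $[0,1]$.

By Lemma 2(a), $J-J^*\ge\mathbb E\mathcal R$, where

$$\mathcal R=H\Big(\sum_jf_j\Big)+\sum_j\theta_jf_j-V(\boldsymbol\theta)\ge0.$$

Let $E_i$ be the event that $i$ is the only high source. These events are disjoint. On $E_i$, every other source has $\theta_j\le t_0\le-H'(y)$ for all $y\in(0,I]$. Raising its rate to $1$ therefore does not increase the objective.

With the other rates equal to $1$, the optimal total rate is $D(\theta_i)$. Define $t'\in[t_0,\infty]$ by $D(t')=I-1+f_i$. Changing variables from rate to price gives the oriented integral

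$$\mathcal R\ge\int_{\theta_i}^{t'}(t-\theta_i)\,|D'(t)|\,dt\qquad\text{on }E_i. \tag{22}$$

Fix the mechanism's randomness and the other sources' costs and messages, with none of those sources high. Then $t'$ takes at most $K$ values. Let $\epsilon=b/(8K)$. Call a high value *good* if its logarithm is at distance at least $\epsilon$ from the logarithms of these values and of both ends of the high range. The good values have logarithmic length at least $b-(2K+2)\epsilon\ge b/2$. Hence $\mathbb E[\theta_i;\theta_i\text{ good}]\ge1/4$.

For a good value, (21) and (22) give

$$\mathcal R\ge\frac{\theta_i}{eb}\min\{e^\epsilon-1-\epsilon,\ e^{-\epsilon}-1+\epsilon\}\ge\frac{\theta_i}{3eb}\min\{\epsilon,\epsilon^2\}.$$

With probability at least $1/2$, no other source is high. Summing over $i$,

$$\mathbb E\mathcal R\ge\frac{I\min\{\epsilon,\epsilon^2\}}{24\,e\,b}\ge\frac1{1536\,e}\min\Big\{\frac IK,\frac\kappa{K^2}\Big\}.$$

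Since $1536\,e<4200$, part (a) follows.

### B. Part (b)

Let $I=2n$ and $p=I^{-1/2}$. Give $\theta_i$ the density $p$ on $[1,2]$ and the density $(1-p)/2$ on $[0,1]\cup[2,3]$. Choose $g$ proportional to $x^\alpha$ so that $D(t)=n(3/t)^{1/(1+\alpha)}$.

Let $V_\infty(\boldsymbol\theta)=\int_0^3(n-S(t))^+dt$, which is the sum of the $n$ smallest coordinates. By (7), $0\le V-V_\infty\le3n/\alpha$ on $[0,3]^I$.

Let $\bar{\boldsymbol\theta}$ be the conditional mean of $\boldsymbol\theta$ given the messages and the mechanism's randomness. Let $A$ and $A^*$ index the $n$ smallest coordinates of $\bar{\boldsymbol\theta}$ and $\boldsymbol\theta$, respectively. By Lemma 2(a), $J\ge\mathbb EV(\bar{\boldsymbol\theta})\ge\mathbb E\sum_{i\in A}\theta_i$.

Let $Z$ be the midpoint of the $n$th and $(n+1)$st smallest coordinates of $\boldsymbol\theta$. Let $Z_i$ be the $n$th smallest coordinate of $\boldsymbol\theta_{-i}$. Almost surely, $i\in A^*$ exactly when $\theta_i<Z_i$, and $|\theta_i-Z|\ge|\theta_i-Z_i|/2$. Since $|A|=|A^*|$,

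$$J-J^*+\frac{3n}\alpha\ge\mathbb E\sum_{i\in A\triangle A^*}|\theta_i-Z|\ge\frac12\sum_i\mathbb E\big[|\theta_i-Z_i|;\ i\in A\triangle A^*\big]. \tag{23}$$

On $[1,2]$, the common distribution function satisfies $F(1-F)\ge(1-p^2)/4$. The density of $Z_i$ there is at least

$$(2n-1)\,p\binom{2n-2}{n-1}4^{-(n-1)}(1-p^2)^{n-1}\ge np\cdot\frac1{2\sqrt n}\cdot\frac12>\frac16 .$$

Fix the mechanism's randomness, and let $\pi_k(t)$ be the probability that source $i$ sends message $k$ when $\theta_i=t\in[1,2]$. Given also the others' costs and messages, $k$ determines whether $i\in A$. The $i$th expectation in (23) is thus at least

$$\frac p6\sum_k\int_1^2\min\Big\{\int_1^2(t-y)^+\pi_k(t)\,dt,\ \int_1^2(y-t)^+\pi_k(t)\,dt\Big\}dy .$$

Let $P_k=\int_1^2\pi_k$, and for $P_k>0$ let $\bar t_k$ be the barycenter of $\pi_k$. The minimum switches at $y=\bar t_k$, so the $k$th integral equals $\frac12\int_1^2(t-\bar t_k)^2\pi_k(t)\,dt$. This is at least $P_k^3/24$, because $0\le\pi_k\le1$.

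Since $\sum_kP_k=1$, we have $\sum_kP_k^3\ge K^{-2}$. Now (23) gives

$$J-J^*\ge\frac{\sqrt I}{288K^2}-\frac{3n}{\alpha}.$$

For $\alpha$ large enough, this is at least $\sqrt I/(300K^2)=\bar\phi\sqrt I/(900K^2)$. ∎
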